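# Understanding Why Rectified PCA Fails to Separate Nonnegative Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonnegative independent sources can be identified by rotating their whitened mixture until no output is negative. Plumbley and Oja (2004) conjectured that a PCA rule with ReLU outputs finds this rotation from reasonable initial conditions, and a companion gradient flow on the orthogonal group was reported to converge globally to it. We show that both statements are false. First, for every $n\ge3$ and $\epsilon>0$, there are $n$ i.i.d. sources on which both algorithms, started at random, recover no source with probability at least $1-\epsilon$. Second, there is a single source law for which the randomly started gradient flow keeps every output–source correlation below $n^{-1/7}$ for all time, with probability tending to one. Third, the landscape has traps for standard skewed, super-Gaussian sources such as the exponential law: every sufficiently large finite projective plane gives a strict spurious local minimum.

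## 1 Introduction

Nonnegativity is a widely used explanation for how a network can discover the independent causes of its input. It underlies nonnegative independent component analysis (ICA) (Plumbley, 2002; 2003), neural circuits for source separation (Pehlevan et al., 2017; Lipshutz et al., 2022) and theories of disentanglement (Whittington et al., 2023). A linear network cannot distinguish between rotations of whitened data, whereas a rectified one loses energy whenever an output is negative.

On the theoretical side, the global optimum is understood: the lost energy vanishes exactly when the sources are separated (Plumbley, 2002). Whether learning reaches this optimum is a separate question. Plumbley & Oja (2004) proposed the *nonnegative PCA* rule and conjectured that it does, under reasonable initial conditions. Oja & Plumbley (2004) proved that the lost energy is a Lyapunov function for an orthogonal version of the rule, and concluded that this version finds the sources. That conclusion requires the flow to avoid all other critical points.

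In this paper, we disprove both claims in every dimension $n\ge3$. The failure occurs from a random orthogonal start at which every output has positive mean, so it is not caused by dead units. The network first equalizes the means of its outputs. A much slower drift then keeps it away from the sources.

We then let $n$ grow while the source law stays fixed. For a class of nearly Gaussian laws, the orthogonal flow never develops a noticeable correlation with any source. For exponential, gamma, half-normal and log-normal sources, we construct strict spurious local minima that far outnumber the global ones.

**Related works.** Plumbley (2002) analyzes the case of two sources. We know of no earlier counterexample to either convergence claim. In ordinary ICA, one-unit kurtosis maximization has no spurious optima (Delfosse & Loubaton, 1995), while other contrasts can have them (Wei, 2015). These results concern centered data, whereas the mean is essential here.

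Our proofs use several known techniques. Tian (2023, Lemma 3 and Theorem 1) tests the stability of an uncoupled ReLU unit through the spectrum of its gated covariance, and we apply such a test to units coupled by orthogonality. Two-valued orthogonal matrices built from projective planes appear in Banica et al. (2012), in the study of local maxima of the $\ell_1$ norm. Cumulant expansions of ICA contrasts go back to Comon (1994). The reduction in Appendix A is an elementary instance of the slow-manifold method (Fenichel, 1979).

## 2 Problem Setup

**Notation.** Let $t_\pm=\max(\pm t,0)$, applied entrywise. Let $\mathbf 1$ be the all-one vector, $e=\mathbf 1/\sqrt n$, $P=I-ee^\top$ and $\operatorname{skew}A=(A-A^\top)/2$. Unmarked matrix norms are Frobenius norms. We write $Z$ for a standard normal variable, with density $\varphi$ and distribution function $\Phi$. Positive constants $c,C$ may change between lines.

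**Assumption 1 (Sources).** The coordinates of $s\in\mathbb R^n$ are independent and nonnegative, have unit variance, and are *well grounded*: $\mathbb P[s_j<t]>0$ for all $t>0$.

All our sources are i.i.d., and $\kappa_r$ denotes their $r$-th cumulant. Whitening an invertible mixture, without centering, gives an unknown orthogonal transformation of $s$. Both algorithms are equivariant under it, so we absorb it into the weight matrix $W$, whose rows are $w_k$. The output is $y=Ws$.

We study the averaged dynamics of the nonnegative PCA rule (Plumbley & Oja, 2004),
$$\dot W=\mathbb E\big[y_+(s-W^\top y_+)^\top\big],\tag{NP}$$
and of the orthogonal flow (Oja & Plumbley, 2004),
$$\dot W=\mathbb E\big[y_-y^\top-y\,y_-^\top\big]W.\tag{OF}$$
The latter is the gradient flow on $O(n)$ of
$$J(W)=\mathbb E\|y_-\|^2 .$$
On $O(n)$, $J$ equals the reconstruction error $\mathbb E\|s-W^\top y_+\|^2$. Under Assumption 1 it vanishes there exactly at the permutation matrices (Plumbley, 2002).

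We measure recovery by the largest absolute correlation between an output and a source,
$$\operatorname{corr}(W)=\max_{k,j}|W_{kj}|/\|w_k\|.$$
Recovering even one source requires $\operatorname{corr}(W(t))\to1$. We formalize "reasonable initial conditions" as follows.

**Definition 1 (Random start).** Draw $W(0)$ from Haar measure on $O(n)$, and change the sign of each row whose output has negative mean.

## 3 Fixed-dimension case

Consider sources whose density, before scaling to unit variance, is proportional to
$$s^{-\delta}e^{-(s-\mu)^2/2},\qquad s>0,\tag{1}$$
where $0<\delta\le1/2$ and $\mu>0$. They satisfy Assumption 1.

**Theorem 1 (Failure from a random start).** *For every $n\ge3$ and $\epsilon>0$ there is $\delta>0$ such that the following holds for all sufficiently large $\mu$. With sources (1) and a random start, each of (NP) and (OF) satisfies*
$$\mathbb P\Big[\limsup_{t\to\infty}\operatorname{corr}(W(t))<1\Big]\ge1-\epsilon .$$

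See Appendix A for the proof. It also covers a uniformly random orthogonal start that gives all outputs the same positive mean.

Intuitively, negative outputs are rare when $\mu$ is large, so (NP) stays close to $O(n)$. The Gaussian factor in (1) drives $W$ toward the group
$$\mathcal S=\{V\in O(n):Ve=e\},$$
on which all output means agree. The landing point is uniform on $\mathcal S$, which has positive dimension exactly when $n\ge3$. The factor $s^{-\delta}$ then produces a slow descent of
$$\Psi(V)=-\sum_{k,j}\log(1-V_{kj}).\tag{2}$$
This potential blows up whenever a row approaches a source. Since (NP) is not the gradient flow of $J$, the main work is to turn this picture into a trap that holds for all time.

## 4 High-dimensional setting

The law in Theorem 1 depends on $n$ and $\epsilon$. We now fix the law and write $\mu=\mathbb Es_1$ and $\xi=s-\mu\mathbf 1$.

**Assumption 2 (Cramér's condition).** $\limsup_{|\tau|\to\infty}|\mathbb Ee^{i\tau s_1}|<1$.

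This holds whenever the law has an absolutely continuous component.

### 4.1 Why a random start stays mixed

**Theorem 2 (Vanishing correlation for all time).** *Fix a bounded law satisfying Assumptions 1 and 2, with $\kappa_3=\kappa_4=\kappa_5=0$ and $\kappa_6>0$. With probability tending to one as $n\to\infty$, the solution of (OF) from a random start satisfies*
$$\sup_{t\ge0}\operatorname{corr}(W(t))\le n^{-1/7}.$$
*The same holds without the sign changes in Definition 1.*

See Appendix B for the proof. For an example, let $s_1$ be uniform on $[0,6]$ with probability $5/33$, and equal to $2,3,4$ with probabilities $9/33,10/33,9/33$. This law is symmetric about $3$, with $\mathbb E\xi_1^2=1$, $\mathbb E\xi_1^4=3$ and $\mathbb E\xi_1^6=3771/231>15$.

For such laws, moving a row part of the way toward a source makes it worse than a Gaussian output. Once the means are equalized, the entire network has only $o(1)$ excess loss, which cannot pay for even one such move.

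### 4.2 Local minima from projective planes

A projective plane of order $q$ has $n=q^2+q+1$ points and equally many lines. Each line has $q+1$ points, each point lies on $q+1$ lines, and two distinct lines meet exactly once. Such planes exist for every prime power $q$. The line–point incidence matrix $M$ satisfies $MM^\top=qI+\mathbf 1\mathbf 1^\top$. Hence, for $\sigma=\pm1$,
$$W_q=\frac{\sigma}{\sqrt q}M+v\mathbf 1\mathbf 1^\top,\qquad v=\frac1n\Big(1-\frac{\sigma(q+1)}{\sqrt q}\Big),\tag{3}$$
is orthogonal and fixes $\mathbf 1$.

**Theorem 3 (Spurious minima for super-Gaussian sources).** *Fix a law satisfying Assumptions 1 and 2, with finite fifth moment, $\kappa_3\neq0$ and $\kappa_4>0$. Let $\sigma=\operatorname{sign}\kappa_3$. For every plane of sufficiently large order, $W_q$ is a strict local minimum of $J$ on $O(n)$, although $\operatorname{corr}(W_q)=O(n^{-1/4})$.*

See Appendix C for the proof. The plane over $\mathbb F_q$ has at most $n^5$ automorphisms. Permuting rows and columns therefore gives at least $(n!)^2/n^5$ spurious minima, compared with $n!$ global minima.

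Each row would gain by concentrating on fewer points of its line. Because lines meet only once, an orthogonal perturbation can put at most about half of its energy into such moves. At one half the effect of skewness cancels, and positive kurtosis makes the point stable.

**Scope.** The results concern the population objective and the averaged dynamics. Theorem 3 does not estimate basins of attraction, so the probability of failure for exponential sources remains open.

## A Fixed-dimension case (Sec. 3)

Notation introduced in an appendix is local to it.

Both vector fields are homogeneous of degree two in $s$. Scaling the sources only changes the unit of time, so we use (1) directly and put $\xi=s-\mu\mathbf 1$. Here $n$ is fixed, and $o(\cdot)$ refers to $\mu\to\infty$ at fixed $\delta$. Constants may depend on $n$ and on the parameters $\beta_0,\gamma$ below. They do not depend on $\delta$, once $\mu$ is large enough in terms of $\delta$.

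### A.1 Moments of a rarely negative output

Define
$$\psi(x)=-\log(1-x),\qquad H(x)=\prod_j(1-x_j)^{-\delta}\,\mathbb I(x_j<1),\qquad p(\beta)=\frac{\varphi(\mu\beta)}{\mu\beta}.$$

**Lemma 1.** *Let $\|w\|=1$, $\beta=w^\top\mathbf 1\ge\beta_0>0$, $y=w^\top s$ and $p=p(\beta)$. Then $\mathbb E[(1+\|s\|^2)\mathbb I(y<0)]\le\mu^Cp$. If also $\beta\max_jw_j\le1-\gamma$, then*
$$\mathbb Ey_-=(1+o(1))\frac{pH(\beta w)}{\mu\beta},\qquad \mathbb Ey_-^2=O(p/\mu^2),$$
$$\mathbb E[y_-\xi]=-\pi w-\frac{\delta pH(\beta w)}{\beta\mu^2}\psi'(\beta w)+o(p/\mu^2),$$
*for a scalar $\pi=(1+o(1))pH(\beta w)$. All estimates are uniform in $w$.*

*Proof.* The density of $\xi$ is the standard Gaussian density times $H(-\xi/\mu)$, divided by a normalizer that tends to one. Put $b=\mu\beta$. On $\{y<0\}$ write $\xi=-(b+t)w+\zeta$, with $t=y_-$ and $\zeta\perp w$. There $\|\xi\|^2\ge b^2+\|\xi+bw\|^2$. The integral of $H(-\xi/\mu)$ over any unit cube is $O(\mu^{n/2})$. This gives the first bound. It also shows that the region $\|\xi+bw\|>\gamma\mu/2$ contributes $O(pe^{-c\mu^2})$ to each moment.

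On the remaining region,
$$H(-\xi/\mu)=H(\beta w)\Big(1+\frac\delta\mu\psi'(\beta w)^\top(tw-\zeta)\Big)+O\Big(\frac{t^2+\|\zeta\|^2}{\mu^2}\Big).$$
Integrate using $\mathbb E\zeta\zeta^\top=I-ww^\top$ under the Gaussian weight, and $\int_0^\infty t^r\varphi(b+t)\,dt\sim r!\,p/b^r$. Collect all multiples of $w$ into $\pi$. ∎

### A.2 Reduced dynamics

Let $\Sigma=\mathbb Ess^\top$. It has eigenvalue $\lambda_0\sim n\mu^2$ on $e$, and a single eigenvalue $\lambda_1\to1$ on $e^\perp$. In an eigenbasis of $\Sigma$, define a map from symmetric to skew matrices by
$$(\mathcal L S)_{ij}=\frac{\lambda_i-\lambda_j}{2(\lambda_i+\lambda_j)}S_{ij}.$$
For $W$ near $O(n)$ put
$$\Delta=I-W^\top W,\qquad V=W(I-\Delta)^{-1/2}\exp(\mathcal L\Delta)\in O(n).$$
Then $\|W-V\|=O(\|\Delta\|)$. Let $v_k$ be the rows of $V$, and set
$$m=Ve,\qquad \beta_k=\sqrt n\,m_k,\qquad p_k=p(\beta_k),\qquad p=\max_kp_k .$$

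Call row $k$ *regular* if $\beta_k\max_jV_{kj}\le1-\gamma$. Call $V$ *admissible* if $\beta_{\min}\ge\beta_0$ and every row that is not regular has $\beta_k\ge\beta_{\min}+\gamma$.

**Lemma 2.** *For large $\mu$, the bound $\|\Delta\|\le p^{2/3}$ persists while $V$ is admissible. During this time,*
$$\tfrac{d}{dt}\log m_k=\nu_k-\sum_l\nu_lm_l^2+O(p/\mu^2),\tag{4}$$
$$PV^\top\dot VP=-a\,P\operatorname{skew}(V^\top T)P+o(p/\mu^2).\tag{5}$$
*For a regular row, the scalar $\nu_k$ and the row $T_k$ are*
$$\nu_k=(1+o(1))\,\omega_kp_kH(\beta_kv_k),\qquad T_k=\frac{\delta p_kH(\beta_kv_k)}{\beta_k\mu^2}\psi'(\beta_kv_k).$$
*For other rows they are zero. Here $(a,\omega_k)=(1,1)$ for (NP), and $(a,\omega_k)=(2,n/\beta_k^2)$ for (OF).*

*Proof.* Let $\tilde y=Vs$, $\alpha=\mathbb E\tilde y_-$ and $K=\mathbb E[\tilde y_-\xi^\top]$. Rows that are not regular contribute $O(pe^{-c\mu^2})$ to these moments, and we set $\pi_k=0$ for them. Lemma 1 gives
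$$\alpha=O(p/\mu),\qquad K=-\operatorname{diag}(\pi)V-T+o(p/\mu^2).\tag{6}$$

*The flow (OF).* Here $V=W$ and
$$V^\top\dot V=2\operatorname{skew}\big(\mu\sqrt n\,V^\top\alpha e^\top+V^\top K\big).$$
Since $V^\top\operatorname{diag}(\pi)V$ is symmetric, (6) gives (5). It also gives $\dot m=\mu\sqrt n(I-mm^\top)\alpha+O(p/\mu^2)$, which is (4).

*The rule (NP).* Substituting $y_+=y+y_-$ gives
$$\dot W=W\Sigma\Delta+\mathbb E[y_-s^\top]\Delta-\mathbb E[y_+y_-^\top]W .$$
Suppose $\|\Delta\|\le p^{2/3}$, and write $\approx$ for equality up to $O(\mu^Cp^{4/3})$. This error is $o(p/\mu^2)$ because $p\le e^{-c\mu^2}$.

Let $N=V^\top\mathbb E[\tilde y_+\tilde y_-^\top]V$. The first bound of Lemma 1, applied to the normalized rows of $W$ and of $V$, shows that $N=O(\mu^Cp)$. It also shows that replacing $W$ by $V$ in the last expectation costs $O(\mu^Cp^{5/3})$. Therefore
$$W^{-1}\dot W\approx\Sigma\Delta-N,\qquad \dot\Delta\approx-(\Sigma\Delta+\Delta\Sigma)+N+N^\top .$$
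Differentiating the definition of $V$ gives $V^\top\dot V\approx W^{-1}\dot W+\dot\Delta/2+\mathcal L\dot\Delta$. Since $\mathcal L(\Sigma\Delta+\Delta\Sigma)=\operatorname{skew}(\Sigma\Delta)$, the terms in $\Delta$ cancel:
$$V^\top\dot V\approx\Omega,\qquad \Omega_{ij}=\frac{\lambda_iN_{ji}-\lambda_jN_{ij}}{\lambda_i+\lambda_j}\quad\text{in the eigenbasis of }\Sigma.$$
In particular $\dot V=O(\mu^Cp)$, so $\frac d{dt}\log p=o(1)$. When $\|\Delta\|=p^{2/3}$, the equation for $\dot\Delta$ gives $\frac d{dt}\log\|\Delta\|\le-1$. Hence the bound on $\Delta$ persists.

Finally,
$$N=\mu\sqrt n\,e\alpha^\top V+K^\top V+V^\top\mathbb E[\tilde y_-\tilde y_-^\top]V=O(p),$$
and the last summand is symmetric and $O(p/\mu^2)$. Thus
$$P\Omega P=P\operatorname{skew}(V^\top K)P,\qquad \Omega e=-PK^\top m+O(p/\mu^2).$$
Now (6) gives (5), and $\dot m=(I-mm^\top)\operatorname{diag}(\pi)m+O(p/\mu^2)$, which is (4). ∎

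### A.3 A trapping region

Under Haar measure on $\mathcal S$, each row is uniform on a sphere of dimension $n-2\ge1$. So the potential (2) is finite almost everywhere. It is at least $-n^2\log2$, and its sublevel sets are compact. By Sard's theorem, we may choose a regular value $\ell$ of $\Psi|_{\mathcal S}$ such that $\{\Psi<\ell\}$ has measure above $1-\epsilon/2$. There are then $g,\eta>0$ with
$$\|\operatorname{grad}\Psi\|\ge g\quad\text{on }\{\ell-\eta\le\Psi\le\ell\}\subset\mathcal S,$$
where $\operatorname{grad}\Psi(V)=VP\operatorname{skew}(V^\top\psi'(V))P$.

For $V\in O(n)$ with $m>0$, let $R_m$ be the rotation in the plane of $m$ and $e$ that takes $m$ to $e$. For a constant $A>0$, define
$$\bar V=R_mV\in\mathcal S,\qquad x=\log\frac{m_{\max}}{m_{\min}},\qquad L=\Psi(\bar V)+Ax^2,\qquad \mathcal T=\{L<\ell\}.$$

**Lemma 3.** *Take $A$ large, then $\delta$ small, then $\mu$ large. If at some time $V\in\mathcal T$ and $\|\Delta\|\le p^{2/3}$, then both conditions hold forever, and $\operatorname{corr}(W)$ stays bounded away from one.*

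*Proof.* On $\{L\le\ell\}$ we have $x=O(A^{-1/2})$, $\beta_k=1+O(x)$ and $V=\bar V+O(x)$. The entries of $\bar V$ are at most $1-2\gamma$, for some $\gamma>0$ depending only on $\ell$ and $n$. They are at least $-1+2/n$, since $\bar V=ee^\top+P\bar VP$. For large $A$, therefore, $x\le1$, all $\beta_k\ge1/2$, all rows are regular, and $\operatorname{corr}(W)$ is bounded away from one.

By Lemma 2, it remains to show that $\dot L<0$ at almost every time with $\ell-\eta/2\le L\le\ell$.

Let $z=\min(\mu^2x,1)$, so that $x\le z$. Every row has $p_k=p(1-O(z))$ and $H(\beta_kv_k)=1+O(\delta)$. A row of smallest mean has $p_k=p$, and a row of largest mean has $p_k\le p(1-cz)$. Also, $\omega_k$ does not increase with $\beta_k$. Lemma 2 now gives
$$\|\dot m\|\le Cp(z+\delta),\qquad \dot x\le-p(cz-C\delta),\qquad T=\frac{\delta p}{\mu^2}\big(\psi'(\bar V)+O(z+\delta)\big).$$

Because $\bar V\in\mathcal S$,
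$$\bar V^\top\dot{\bar V}=PV^\top\dot VP+PV^\top R_m^\top\dot R_mVP .$$
At $m=e$ we have $R_m^\top\dot R_m=e\dot m^\top-\dot me^\top$, and the second term vanishes. By smoothness it is $O(x\|\dot m\|)$ in general. Hence (5) yields
$$\frac{d}{dt}\Psi(\bar V)\le-\frac{\delta p}{\mu^2}\big(\|\operatorname{grad}\Psi(\bar V)\|^2-C(z+\delta)\big)+Cpx(z+\delta).$$
These constants do not depend on $A$. Adding $2Ax\dot x$ with $A$ large gives
$$\frac{\dot L}{p}\le-\frac{\delta}{\mu^2}\big(\|\operatorname{grad}\Psi(\bar V)\|^2-C(z+\delta)\big)-x(z-C_A\delta).$$

If $z=1$, then $x\ge\mu^{-2}$, and the right side is negative for small $\delta$. If $z<1$, then $x=z/\mu^2$ and $Ax^2<\eta/2$, so the gradient has norm at least $g$. In this case
$$\mu^2\dot L/p\le-\delta g^2+C_A'\delta(z+\delta)-z^2\le-\delta g^2+C_A''\delta^2<0 .\qquad∎$$

### A.4 Proof of Theorem 1

Fix an orthogonal start with $m(0)>0$. As $h$ increases from $m_{\min}(0)$ to $m_{\max}(0)$, let $m^h$ be the unit vector proportional to $(\max(m_k(0),h))_k$. Define $V^h$ by
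$$dV^h=\big(dm^h\,(m^h)^\top-m^h\,(dm^h)^\top\big)V^h,$$
starting from $W(0)$. This path ends at a point $V^*\in\mathcal S$.

For $O\in\mathcal S$, replacing $W(0)$ by $W(0)O$ preserves its law and preserves $m(0)$. It replaces $V^*$ by $V^*O$. Thus $V^*$ is Haar distributed on $\mathcal S$, and $\Psi(V^*)<\ell$ with probability above $1-\epsilon/2$.

We claim that every start with $\Psi(V^*)<\ell$ reaches the situation of Lemma 3 for all large $\mu$. This is immediate if $m(0)=e$. Otherwise choose $h_1<m_{\max}(0)$ with $V^{h_1}\in\mathcal T$. For some $\beta_0,\gamma'>0$, the path up to $h_1$ lies in
$$\mathcal G=\{\beta_0<\beta_{\min}<1-2\gamma'\}.$$
All of $\mathcal G$ is admissible with parameters $\beta_0,\gamma'$, so Lemma 2 applies until $V$ leaves $\mathcal G$.

Stop $V$ at that exit and change time by $d\tau=p\,dt$. By (4) and (5), these curves are uniformly Lipschitz. Along any sequence $\mu\to\infty$, a subsequence converges locally uniformly, and $\nu_k/p$ converges weakly-$*$ to some $\bar\nu_k\ge0$. While the limit lies in $\mathcal G$, it satisfies
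$$PV^\top V'P=0,\qquad(\log m_k)'=\bar\nu_k-\sum_l\bar\nu_lm_l^2,\qquad \sum_k\bar\nu_k\ge c .$$
Moreover, $\bar\nu_k=0$ almost everywhere on $\{m_k>m_{\min}\}$, because $p_k/p\to0$ there.

Put $u_k=m_k(0)\exp\int_0^\tau\bar\nu_k$ and $h=\min_ku_k$. Then $m=u/\|u\|$, and $u_k$ grows only while it equals $h$. Hence $u_k=\max(m_k(0),h)$. The equation $PV^\top V'P=0$ is equivalent to $V'=(m'm^\top-mm'^\top)V$, so the limit is $V^{h(\tau)}$.

Since $\prod_ku_k$ grows exponentially, $h$ reaches $h_1$ in finite time. The set $\mathcal T$ is open, which proves the claim. Lemma 3 and Fatou's lemma finish the proof. ∎

## B A random start stays mixed (Sec. 4.1)

Constants now depend only on the source law. Let $\chi$ be the characteristic function of $\xi_1$. Unit variance and Assumption 2 imply
$$|\chi(\tau)|\le\exp(-c\min(\tau^2,1)).\tag{7}$$
Define $f(b)=\mathbb E(b+Z)_-^2$ and $a(b)=\mathbb E(b+Z)_-=-f'(b)/2$. The function $a$ is positive, decreasing, convex and 1-Lipschitz. Also
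$$f''=2\Phi(-b),\quad f'''=-2\varphi(b),\quad f^{(4)}=2b\varphi(b),\quad f^{(6)}=2(b^3-3b)\varphi(b).\tag{8}$$

### B.1 Comparison with Gaussian outputs

**Lemma 4.** *For a unit vector $w$, let $\theta=\|w\|_\infty$ and $S=\sum_jw_j^6$. Uniformly in $b$,*
$$\mathbb E(b+w^\top\xi)_-^2=f(b)+\frac{\kappa_6S}{720}f^{(6)}(b)+O(\theta S),\qquad \mathbb E(b+w^\top\xi)_-=a(b)+O(S).$$

*Proof.* Note that $\theta^6\le S\le\theta^4$. Put
$$r(\tau)=\prod_j\chi(w_j\tau)-e^{-\tau^2/2}\big(1-\kappa_6S\tau^6/720\big).$$
For $|\tau|\le c/\theta$, the logarithm of the product is $-\tau^2/2-\kappa_6S\tau^6/720+O(\theta S|\tau|^7)$. Hence
$$|r(\tau)|\le C\theta S\,(|\tau|^7+\tau^{12})\,e^{-\tau^2/4}.$$
For larger $|\tau|$, (7) gives $|r(\tau)|\le Ce^{-c/\theta^2}\le C\theta S$.

The function $r$ is the Fourier transform of a signed measure whose moments of orders $0,1,2$ vanish. Now use $2x_-^2=x^2-x|x|$ and $2x_-=|x|-x$, together with
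$$x|x|=\frac4\pi\int_0^\infty\frac{\tau x-\sin\tau x}{\tau^3}\,d\tau,\qquad |x|=\frac2\pi\int_0^\infty\frac{1-\cos\tau x}{\tau^2}\,d\tau .$$
The integrals of $(b+x)_-^2$ and $(b+x)_-$ against this measure are at most $C\int|r|(|\tau|^{-3}+\tau^{-2})\,d\tau=O(\theta S)$ in absolute value. Since $a^{(6)}$ is bounded, both claims follow. ∎

For $W\in O(n)$, let $b=\mu W\mathbf 1$ be the vector of output means, so that $\|b\|^2=n\mu^2$. Put
$$D=\|b-\mu\mathbf 1\|^2,\qquad Q=\sum_{k,j}W_{kj}^6,\qquad \lambda=a(\mu)/\mu .$$

**Lemma 5 (Energy barrier).** *We have $J(W)-nf(\mu)\le C(D+Q)$. There is $\theta_0>0$ such that $J(W)-nf(\mu)\ge cQ$ whenever $\operatorname{corr}(W)\le\theta_0$.*

*Proof.* Since $\xi_1\ge-\mu$,
$$0\le\mathbb E\big[(\xi_1+\mu)\xi_1^2(\xi_1-\sqrt3)^2\big]=6(\mu-\sqrt3).$$
Equality would force a three-point law, contradicting Assumption 2. So $\mu>\sqrt3$, and $\kappa_6f^{(6)}(\mu)>0$ by (8).

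Let $g(t)=f(t)-f(\mu)+\lambda(t^2-\mu^2)$. Then $g(\mu)=g'(\mu)=0$ and $2\lambda\le g''\le2+2\lambda$. Because $\|b\|^2=n\mu^2$,
$$J(W)-nf(\mu)=\sum_k\Big[g(b_k)+\mathbb E(b_k+w_k^\top\xi)_-^2-f(b_k)\Big].$$
Lemma 4 gives the upper bound. Let $S_k=\sum_jW_{kj}^6$. For small $\theta_0$, the $k$-th term is at least
$$\lambda(b_k-\mu)^2+2cS_k-C|b_k-\mu|S_k\ \ge\ 2cS_k-C'S_k^2\ \ge\ cS_k .\qquad∎$$

### B.2 Proof of Theorem 2

Let $\rho=\mathbf 1^\top b/(n\mu)$, so that $D=2n\mu^2(1-\rho)$. Concentration on the sphere shows that, with probability tending to one, the start satisfies
$$\max_{k,j}|W_{kj}|\le\frac{\log n}{\sqrt n},\qquad \|b\|_\infty\le\log n,\qquad \rho\ge-\frac1{\log n}.$$
The sign changes preserve these bounds. The rest of the argument is deterministic.

**Equation for the means.** With $\alpha=\mathbb Ey_-$ and $K=\mathbb E[y_-\xi^\top]$, (OF) reads
$$\dot W=\mu\alpha\mathbf 1^\top-b\alpha^\top W+K-WK^\top W.\tag{9}$$
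We have $\|\alpha\|\le C\sqrt n$. For $u\ge0$, the function $u^\top y_-$ is convex and $\|u\|$-Lipschitz in the bounded independent variables $\xi_j$. The Efron–Stein inequality bounds its variance by $C\|u\|^2$. Splitting a general $u$ into positive and negative parts gives $\|K\|_{\rm op}\le C$.

Use the time $\tau=n\mu^2t$. Work up to $\tau_*=(8/\lambda)\log n$, stopping earlier if $Q$ reaches $n^{-1/2}$. Lemma 4 and (9) give
$$b'=a(b)-\Lambda b+\eta,\qquad \Lambda=\frac{b^\top a(b)}{n\mu^2},\qquad\|\eta\|\le Cn^{-1/2}.\tag{10}$$
Here $|\Lambda|\le2$ and $|\Lambda-\lambda|\le C\sqrt{D/n}$.

**The means equalize.** Since $a$ is decreasing,
$$(b-\mu\mathbf 1)^\top a(b)\le a(\mu)\,(b-\mu\mathbf 1)^\top\mathbf 1=-\lambda D/2.$$
Also $(b-\mu\mathbf 1)^\top b=D/2$. Thus, when $\Lambda\ge0$,
$$D'\le-\lambda D+2\sqrt D\,\|\eta\|\le-\lambda D/2+C/n .$$
Jensen's inequality gives $\rho'\ge\lambda-\Lambda\rho-C/n$. When $\Lambda<0$ and $\rho\ge-\lambda/8$, this is at least $\lambda/2$. Then $D'\le-\lambda n\mu^2\le-\lambda D/4$.

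So $D'\le-\lambda D/4+C/n$ whenever $\rho\ge-\lambda/8$, and this inequality itself keeps $\rho\ge-\lambda/8$. It follows that
$$D(\tau)\le4n\mu^2e^{-\lambda\tau/4}+C/n .\tag{11}$$

**The entries stay small.** By (11), $\Lambda\ge0$ after a bounded time, so $\int\Lambda_-\,d\tau\le C$. Equation (10) gives $|b_k|'\le C+\Lambda_-|b_k|$. Hence $\|b\|_\infty\le C\log n$.

By (9), $|W_{kj}'|\le C(\log n)/\sqrt n$. Therefore
$$\max_{k,j}|W_{kj}|\le\frac{C\log^2n}{\sqrt n},\qquad Q\le\frac{C\log^8n}{n}.$$
In particular, the early stop does not occur.

**The flow is trapped.** At $\tau_*$, (11) and Lemma 5 give $J-nf(\mu)\le C(\log^8n)/n$. The flow never increases $J$. As long as $\operatorname{corr}(W)\le\theta_0$, Lemma 5 therefore gives
$$\operatorname{corr}(W)^6\le Q\le C(\log^8n)/n .$$
By continuity, $\operatorname{corr}(W)$ never reaches $\theta_0$. For large $n$ it stays below $n^{-1/7}$. ∎

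## C Local minima from projective planes (Sec. 4.2)

Write $W=W_q$. Each row equals $u=\sigma q^{-1/2}+v$ on its line and $v=O(q^{-3/2})$ elsewhere, which gives the correlation bound. Fix a row $w$, with output $y=\mu+w^\top\xi$. Label two points on its line $1,2$ and two points off it $3,4$. Define
$$h_1=\mathbb E\big[\mathbb I(y<0)(\xi_1-\xi_2)^2\big],\qquad h_0=\mathbb E\big[\mathbb I(y<0)(\xi_3-\xi_4)^2\big],$$
$$\lambda=-\frac{2\,\mathbb E[y_-(\xi_1-\xi_3)]}{u-v}.$$
These numbers are the same for all rows.

### C.1 The gated spectrum

**Lemma 6.** *As $q\to\infty$, both $\lambda$ and $h_0$ tend to $2\Phi(-\mu)$, and*
$$h_0-h_1=\frac{2|\kappa_3|\varphi(\mu)+o(1)}{\sqrt q},\qquad \frac{h_0+h_1}{2}-\lambda=\frac{\kappa_4\mu\varphi(\mu)+o(1)}{6q}.$$

*Proof.* Write $y=Y_0+x$ with $x=u(\xi_1+\xi_2)+v(\xi_3+\xi_4)$. Let $Y=Y_0+q^{-3}Z$, with $Z$ independent of $s$. By (7), the characteristic function of $Y$ is bounded by
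$$\exp\big(-c\min(\tau^2,q)-\tau^2/(2q^6)\big).$$
It converges pointwise to that of $\mu+Z$. By Fourier inversion, the density of $Y$ and each of its derivatives converge uniformly.

Consequently $f_q(t)=\mathbb E(Y+t)_-^2$ has a uniformly bounded fifth derivative, and $D_r:=f_q^{(r)}(0)\to f^{(r)}(\mu)$ for $r=2,3,4$.

The bounded density of $Y$ also shows that $Y_0$ puts mass $O(q^{-3})$ on every interval of length $q^{-3}$. Replacing $Y_0$ by $Y$ thus changes each of the three expectations above by $O(q^{-3})$.

Condition on $\xi_1,\dots,\xi_4$, and expand $f_q''(x)$ and $f_q'(x)$ at zero. The fifth moment controls the remainders. Up to errors $O(q^{-3/2})$,
$$\begin{aligned}
h_1&=D_2+\kappa_3uD_3+(1+\kappa_4/2)u^2D_4,\\
h_0&=D_2+u^2D_4,\\
\lambda&=D_2+\tfrac12\kappa_3uD_3+(1+\kappa_4/6)u^2D_4 .
\end{aligned}$$
Substituting (8) proves the lemma. ∎

### C.2 The constraint imposed by the plane

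**Lemma 7.** *Let $A$ be skew. Let $B$ be the orthogonal projection of $AW$ onto the matrices that are supported on $\{M_{kj}=1\}$ and have zero row sums. Then $\|B\|^2\le\frac12(1+1/q)\|A\|^2$.*

*Proof.* We have $BW^\top=\sigma BM^\top/\sqrt q$. The diagonal of $BM^\top$ vanishes. For $k\ne l$, its $(k,l)$ entry is $B_{kj}$, where $j$ is the point common to lines $k$ and $l$. Therefore
$$\operatorname{tr}\big[(BM^\top)^2\big]=\sum_j\Big(\sum_kB_{kj}\Big)^2-\|B\|^2\ge-\|B\|^2 .$$
It follows that
$$\|\operatorname{skew}(BW^\top)\|^2=\tfrac12\Big(\|B\|^2-\operatorname{tr}\big[(BW^\top)^2\big]\Big)\le\tfrac12(1+1/q)\|B\|^2 .$$
Apply Cauchy–Schwarz to $\|B\|^2=\langle\operatorname{skew}(BW^\top),A\rangle$. ∎

### C.3 Proof of Theorem 3

**First order.** The Euclidean gradient of $J$ is $G=-2\mathbb E[(Ws)_-s^\top]$. It takes one value on incident pairs and another on the remaining pairs, so $G=\lambda W+\gamma\mathbf 1\mathbf 1^\top$ for some $\gamma$. Its entries are nonpositive, while $W\mathbf 1=\mathbf 1$ and $\lambda>0$. Hence $\gamma<0$.

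Since $GW^\top=\lambda I+\gamma\mathbf 1\mathbf 1^\top$, every skew $A$ satisfies
$$\langle G,AW\rangle=0,\qquad\langle G,A^2W\rangle=-\lambda\|A\|^2-\gamma\|A\mathbf 1\|^2\ge-\lambda\|A\|^2.$$

**Second order.** Let $H_k=2\mathbb E[\mathbb I(w_k^\top s<0)ss^\top]$, and let $x_k$ be the rows of $AW$. For real $t,x$,
$$(t+x)_-^2\ge t_-^2-2t_-x+x^2\,\mathbb I(t<0)-x^2\,\mathbb I(0<|t|\le|x|).$$
Dominated convergence then gives, as $A\to0$,
$$2\big(J(e^AW)-J(W)\big)\ge\sum_kx_k^\top H_kx_k-\lambda\|A\|^2-o(\|A\|^2).\tag{12}$$

Each $x_k$ is orthogonal to $w_k$. By symmetry under permutations within the line and within its complement, the form $H_k$ on $w_k^\perp$ splits into three orthogonal parts:

- On zero-sum vectors supported on the line, it has eigenvalue $h_1$.
- On zero-sum vectors supported off the line, it has eigenvalue $h_0$.
- On $e'=(\mathbf 1-w_k)/\sqrt{n-1}$, it has eigenvalue $h_2=2\mathbb E[\mathbb I(w_k^\top s<0)(e'^\top s)^2]$.

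The variable $e'^\top s$ has mean $\mu\sqrt{n-1}$ and variance one, and $\mathbb P[w_k^\top s<0]\to\Phi(-\mu)>0$. So $h_2\to\infty$, and $h_2\ge h_0$ for large $q$. Since also $h_0>h_1$, Lemma 7 gives
$$\begin{aligned}
\sum_kx_k^\top H_kx_k-\lambda\|A\|^2&\ge(h_0-\lambda)\|A\|^2-(h_0-h_1)\|B\|^2\\
&\ge\Big(\frac{h_0+h_1}2-\lambda-\frac{h_0-h_1}{2q}\Big)\|A\|^2 .
\end{aligned}$$
By Lemma 6, the coefficient is $(\kappa_4\mu\varphi(\mu)+o(1))/(6q)$, which is positive for large $q$. By (12), $W_q$ is a strict local minimum. ∎
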